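\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\corr}{corr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator*{\E}{\mathbf{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\PX}{\mathsf{X}}
\newcommand{\PZ}{\mathsf{Z}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\kb}[2]{|#1\rangle\!\langle #2|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\MW}{\textsc{Matching-Words}}

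\title{Tolerantly Testing Quantum Juntas Is as Hard as Learning Them}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study \emph{tolerant} testing of quantum $k$-juntas: given oracle access to an $n$-qubit unitary, decide whether its distance from the unitaries that act on only $k$ qubits is at most $\eps_1$ or at least $\eps_1+\eps$. For every fixed $\eps_1\in(0,1)$ we show that, even with inverse and controlled queries,
\begin{enumerate}
\item $4^{(1-o(1))k}$ queries are necessary whenever $\eps=o(1/k^2)$; and
\item $k^{\Omega(\eps^{-1/3})}$ queries are necessary for every sufficiently small constant $\eps$.
\end{enumerate}
The first bound has the optimal exponent, as we also give a tester with $4^k\poly(1/\eps)$ queries. Estimating the distance to quantum juntas within an inverse-polynomial error thus costs essentially as much as learning a quantum junta. In comparison, ordinary testing takes $\Theta(\sqrt k)$ queries, and the same estimation problem for Boolean functions takes at most $2^{\widetilde O(k^{1/3})}$. The proof hides a computation in the singular values of a partial trace, and rests on a new randomness extractor on the group $\mathrm{SU}(d)$.
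\end{abstract}

\section{Introduction}

Property testing offers a way to answer a question about a quantum process without paying for a full description of it. A clean example is the question of whether an $n$-qubit unitary is a \emph{quantum $k$-junta}, meaning that it is the identity outside some $k$ qubits. Chen, Nadimpalli, and Yuen~\cite{CNY} showed that this can be tested with $\widetilde O(\sqrt k)$ queries, while learning a quantum $k$-junta takes between $\Omega(4^k/k)$ and $O(4^k)$.

Their tester is only required to accept exact juntas. A physical operation disturbs every qubit a little, so one would rather know \emph{how far} it is from a junta. This is the tolerant version of the problem, in the sense of~\cite{PRR}, and it is one of the directions raised in~\cite{CNY}. Below, $\cJ_k$ is the set of quantum $k$-juntas and $\dist$ is the normalized Frobenius distance up to a global phase (see Section~\ref{sec:prelim}).

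\begin{problem}[Tolerantly testing quantum $k$-juntas]\label{prob:main}
Given oracle access to an $n$-qubit unitary $U$, accept with probability at least $2/3$ if $\dist(U,\cJ_k)\le\eps_1$, and reject with probability at least $2/3$ if $\dist(U,\cJ_k)\ge\eps_1+\eps$.
\end{problem}

We call $\eps_1$ the \emph{threshold} and $\eps$ the \emph{gap}. For constant parameters, $O(k\log k)$ queries suffice when the gap is large compared to the threshold, and $2^{\widetilde O(k)}$ suffice in general~\cite{BLY}. To our knowledge, the only lower bounds in the literature are the polynomial ones for ordinary testing.

Our first main result determines the exponent of the query complexity at small inverse-polynomial gaps. In this regime, testing saves nothing in the exponent over learning.

\begin{theorem}[Informal version of Theorems~\ref{thm:ub} and~\ref{thm:lb}(i)]\label{thm:intro1}
Fix $\eps_1\in(0,1)$. If $\eps=o(1/k^2)$, then Problem~\ref{prob:main} requires $4^{(1-o(1))k}$ queries; for $\eps=k^{-3}$ it requires $4^{k-O(k/\sqrt{\log k})}$. Conversely, $4^k\poly(1/\eps)$ queries always suffice.
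\end{theorem}

For ordinary testing, Boolean juntas and quantum juntas have the same quantum query complexity. Theorem~\ref{thm:intro1} shows that this analogy fails for tolerant testing, because the distance of a Boolean function to $k$-juntas can be estimated within $1/\poly(k)$ from $2^{\widetilde O(k^{1/3})}$ classical queries~\cite{CPS}.

Our second main result covers larger gaps. It shows that any tester with polynomial query complexity at constant gap must have a degree that grows polynomially in $1/\eps$.

\begin{theorem}[Informal version of Theorem~\ref{thm:lb}(ii)]
Fix $\eps_1\in(0,1)$. If $\eps\ge k^{-2}$ is below a sufficiently small constant, then Problem~\ref{prob:main} requires $\max\{2^{\Omega(\eps^{-1/2})},\,k^{\Omega(\eps^{-1/3})}\}$ queries.
\end{theorem}

\paragraph{Organization.} Sections~\ref{sec:related} and~\ref{sec:tech} discuss earlier work and outline the proofs, and Section~\ref{sec:prelim} fixes notation. The upper bound is in Section~\ref{sec:ub}. Section~\ref{sec:lb} derives the lower bounds from the hardness of a problem we call \MW, and Section~\ref{sec:mw} proves that hardness.

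\subsection{Related Work}\label{sec:related}

Table~\ref{tab} places Theorem~\ref{thm:intro1} among the known bounds.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{@{}llll@{}}
\toprule
& Testing & Tolerant testing, gap $k^{-3}$ & Learning\\
\midrule
Boolean functions & $\Theta(\sqrt k)$ \cite{ABRW,BKT,BGY} & at most $2^{\widetilde O(k^{1/3})}$ \cite{CPS} & $\Theta(2^k)$ \cite{AS}\\
Unitaries & $\Theta(\sqrt k)$ \cite{CNY,BGY} & $4^{(1\pm o(1))k}$ (Theorem~\ref{thm:intro1}) & $4^{(1\pm o(1))k}$ \cite{CNY}\\
\bottomrule
\end{tabular}
\caption{Quantum query complexity of problems about $k$-juntas.}\label{tab}
\end{table}

\paragraph{Testing Quantum Juntas.} Wang~\cite{Wang} gave a tester whose cost is nearly linear in $k$. The improvement in~\cite{CNY} adapts the group testing algorithm of Ambainis et al.~\cite{ABRW}, and the accompanying lower bound is a reduction from the Boolean bound of Bun, Kothari, and Thaler~\cite{BKT}. Bao, Gao, and Yao~\cite{BGY} removed the remaining logarithmic factors. They also settled the cases of forward-only access and of channels.

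\paragraph{Tolerant Testing of Boolean Juntas.} Chen, Patel, and Servedio~\cite{CPS} gave a classical tester with $2^{k^{1/3}\mathrm{polylog}(k,1/\eps)}$ queries. Chen and Patel~\cite{CP} proved a lower bound of $k^{\Omega(\log(1/\eps))}$ for adaptive classical testers, and Tal and Yuan~\cite{TY} extended it to a regime in which quantum testers are efficient. As in those lower bounds, our hard instances contain a planted relation indexed by the hidden set of coordinates. The relation has to be of a different kind, since by~\cite{CPS} no reduction from Boolean juntas can give more than $2^{\widetilde O(k^{1/3})}$ at inverse-polynomial gaps.

\paragraph{Tolerant Testing of Quantum Juntas.} Chen, Li, and Luo~\cite{CLL} gave a tester for large multiplicative gaps. The closest work to ours is by Bao, Liu, Yao, Ye, and Zhang~\cite{BLY}, who proved the two upper bounds quoted above; the $O(k\log k)$ bound needs $\eps_1+\eps>2\sqrt2\,\eps_1$. We use their expression of the distance as a trace norm. Agnostic learning of quantum processes was studied in~\cite{WLKD}.

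\paragraph{Planted Relations.} \MW\ is a noncommutative relative of the $3$-shift-sum problem of Belovs and Rosmanis~\cite{BR}. Products of Haar random oracles with keyed gates between them are used by Ananth et al.~\cite{ABGL} to build pseudorandom unitaries. We need such a product in dimension $d$ to withstand $d^{2-o(1)}$ queries, which is nearly the cost of tomography.

\subsection{Our Techniques}\label{sec:tech}

\subsubsection{Computing with a Partial Trace}

The distance from $U$ to the juntas on a set $T$ is determined by the trace norm of the operator that remains after tracing out the other qubits. We use $T$ as a \emph{witness}. Our unitary has blocks of selector qubits, and the qubits that $T$ retains in a block determine a gate that survives the partial trace. We place these gates, along with some unknown $d\times d$ unitaries, around a cyclic clock of length $L$. The trace norm then depends, at order $1/L^2$, on whether the product around the cycle is close to the identity. The clock is that of Feynman and Kitaev~\cite{KSV}; see~\cite{CM} for related encodings of traces in Schatten norms.

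A tolerant tester can therefore decide the following question about unknown $x,y\in\mathrm{SU}(d)^r$ and public unitaries $P_\alpha$: is there a key $a$ with
\[
P_{a_1}x_1\cdots P_{a_r}x_r\approx P_{a_1}y_1\cdots P_{a_r}y_r\,?
\]
The key has $O(rk)$ bits. Retaining one qubit out of $m$ specifies $\log m$ of them, so the key occupies only $o(k)$ qubits of $T$ when $r=o(\log m)$. This leaves room for $d=2^{(1-o(1))k}$.

\subsubsection{Hiding a Relation from $d^{2-o(1)}$ Queries}

We plant a solution by forcing both words to be near a common random value $w$. Regard $x$ and $y$ as held by two parties. By the quantum cut-and-paste argument of Jain, Radhakrishnan, and Sen~\cite{JRS} (see also~\cite{NT}), it is enough to show that $d^{2-o(1)}$ qubits of information about $x$ say almost nothing about $w$, even once the key is revealed. This is an extractor statement with a very long output, since $w$ has $d^2-1$ real parameters and the key has only $O(r\log d)$ bits.

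We prove it by differentiating the stored state with respect to $w$. Every element of $\mathfrak{su}(d)$ is a sum of commutators, so a first derivative is a combination of $r$-th derivatives with small coefficients. A derivative in $w$ can be realized by moving any one factor of the word, and we assign the $r$ derivatives to $r$ different factors. If $c$ qubits are stored, each factor then contributes about $\sqrt c/d$ to the squared norm. This step has no abelian counterpart.

\subsection{Future Work}

We do not prove a superpolynomial lower bound at any one fixed constant gap. That question is open for adaptive classical testers of Boolean functions as well~\cite{TY}. We also do not know whether $1/k^2$ is the largest gap at which $2^{\Omega(k)}$ queries are needed. Finally, one can ask whether tolerantly testing junta channels is as hard as learning them.

\section{Preliminaries}\label{sec:prelim}

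\subsection{Norms and Distance to Juntas}

Logarithms are base two. We write $\|A\|_{\tr}$ and $\|A\|_F$ for the trace and Frobenius norms. For a $D\times D$ matrix, their normalized versions are $\|A\|_1=\|A\|_{\tr}/D$ and $\|A\|_2=\|A\|_F/\sqrt D$, and $\|A\|_1\le\|A\|_2$. A \emph{contraction} is a matrix of operator norm at most one. We write $\PX,\PZ$ for the Pauli matrices.

For $n$-qubit unitaries, the distance of~\cite{CNY} is given by
\[
\dist(U,V)^2=\tfrac12\min_\vartheta\|e^{i\vartheta}U-V\|_2^2=1-2^{-n}|\Tr(V^\dagger U)|.
\]
For an $n$-qubit operator $A$ and $T\subseteq[n]$, let
\[
A_T:=2^{-|\overline T|}\Tr_{\overline T}(A)\otimes I_{\overline T},\qquad \corr_k(A):=\max_{|T|\le k}\|A_T\|_1 .
\]
The operator $A_T$ consists of the terms in the Pauli expansion of $A$ that are supported inside $T$. It is an average of Pauli conjugates of $A$, so the map $A\mapsto A_T$ increases none of the norms above. Consequently $\|A_T\|_1$ is monotone in $T$.

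If $V$ acts only on $T$, then $\Tr(V^\dagger U)=\Tr(V^\dagger U_T)$. Maximizing over $V$ by the polar decomposition gives, as in~\cite{BLY},
\begin{equation}\label{eq:dist}
\dist(U,\cJ_k)^2=1-\corr_k(U).
\end{equation}

\subsection{The Query Model and Standard Tools}

Our lower bounds allow adaptive queries to $U$, $U^\dagger$, $U^{\mathsf T}$, $\overline U$ and their controlled versions, with arbitrary ancillas. Our upper bound uses only copies of the Choi state $|v(U)\rangle$, each obtained by applying $U$ to half of a maximally entangled state. Measuring this state in the Bell basis samples a Pauli string with probability equal to its squared coefficient in $U$.

We will use the volume bound that a $\delta$-separated subset of the unit sphere of $\mathbb R^D$ has at most $(1+2/\delta)^D$ points, and the following three facts.

\begin{fact}[Classical shadows~\cite{HKP}]\label{fact:shadow}
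The fidelities of an unknown multi-qubit state with $M$ given pure states can all be estimated within $\delta$, with probability $19/20$, from $O(\log(2M)/\delta^2)$ copies.
\end{fact}

\begin{fact}[Uhlmann's theorem and the Fuchs--van de Graaf inequality]\label{fact:uhl}
Let $\xi,\xi'$ be bipartite unit vectors of finite Schmidt rank, with reduced states $\rho,\rho'$ on the second system. There is a unitary $V$ on the first system with $\|\xi'-V\xi\|^2\le\|\rho'-\rho\|_{\tr}$.
\end{fact}

\begin{fact}[{\cite[Theorem 5.17]{Meckes}}]\label{fact:conc}
If $F:\mathrm{SU}(d)\to\mathbb R$ is $\Lambda$-Lipschitz in the Frobenius norm, then under Haar measure $\Pr[F\ge\E F+t]\le\exp(-(d-2)t^2/(24\Lambda^2))$.
\end{fact}

\subsection{The Special Unitary Group}\label{sec:su}

Let $G=\mathrm{SU}(d)$ with $d\ge16$. Integrals and densities on $G$ refer to the Haar probability measure. Let $\fg$ be the real space of traceless anti-Hermitian matrices, with inner product $\ip XY=\re\Tr(X^\dagger Y)$, dimension $N=d^2-1$, and orthonormal basis $E_1,\dots,E_N$. We write $|\cdot|$ for the Euclidean norm on $\fg$ and its tensor powers. The map $\Ad(v)X=vXv^\dagger$ is orthogonal on $\fg$. We recall three standard facts.

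\begin{enumerate}
\item[(G1)] Every $v\in G$ equals $e^X$ for some $X\in\fg$ with $|X|\le2\pi\sqrt d$. (Take the eigenphases in $[0,2\pi)$, and subtract $2\pi$ from enough of them to make the sum zero.)
\item[(G2)] The Casimir identity: $\sum_j[E_j,[E_j,X]]=-2dX$, and hence $\sum_j|[E_j,X]|^2=2d|X|^2$.
\item[(G3)] Over $\mathbb C$, the representation $\Ad\otimes\Ad$ splits into one trivial representation, two copies of $\Ad$, and four irreducible representations. These four have dimensions $d^2(d-3)(d+1)/4$, $d^2(d+3)(d-1)/4$, and $(d^2-1)(d^2-4)/4$ twice.
\end{enumerate}

\section{Tolerantly Testing Quantum $k$-Juntas with $4^k\poly(1/\eps)$ Queries}\label{sec:ub}

The upper bound combines known tools. We narrow down the candidate qubits by Pauli sampling, as in~\cite{CNY,BLY}, and then search a net using classical shadows.

\begin{theorem}\label{thm:ub}
Let $0<\eps\le1/2$. From $O(4^k\log(1/\eps)/\eps^8)$ non-adaptive queries to any unitary $U$, one can with probability $9/10$ estimate $\dist(U,\cJ_k)$ within $\eps$ and find $V\in\cJ_k$ with $\dist(U,V)\le\dist(U,\cJ_k)+\eps$.
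\end{theorem}

Running this with accuracy $\eps/3$ solves Problem~\ref{prob:main}.

\begin{proof}
Put $\delta=\eps^2/4$. Draw $M=\lceil20k/\delta^2\rceil$ Pauli samples, and let $S$ be the union of those supports that have size at most $k$. Let $T$ attain $\corr_k(U)$. For $i\in T$, let $p_i$ be the probability that a sampled support contains $i$ and lies inside $T$. By Parseval's identity,
\[
\E\|U_T-U_{T\cap S}\|_2^2\le\sum_{i\in T}p_i(1-p_i)^M\le k/M .
\]
So with probability $19/20$ we have $\|U_{T\cap S}\|_1\ge\corr_k(U)-\delta$.

For each subset of $S$ of size at most $k$, take a $\delta$-net in $\|\cdot\|_2$ of the unitaries on that subset. The union $\mathcal N$ of these nets can be chosen with
\[
\log|\mathcal N|=O\big(4^k\log(1/\delta)+k\log(kM)\big)=O(4^k\log(1/\delta)).
\]
The maximum over $V\in\mathcal N$ of $2^{-n}|\Tr(V^\dagger U)|=|\langle v(V)|v(U)\rangle|$ lies between $\corr_k(U)-2\delta$ and $\corr_k(U)$.

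Fact~\ref{fact:shadow} with accuracy $\delta^2$ gives estimates in $[0,1]$ of all these overlaps, each within $\delta$. The largest estimate, and the true overlap of the junta attaining it, are both within $4\delta=\eps^2$ of $\corr_k(U)$. The theorem follows from~\eqref{eq:dist} and the inequality $|\sqrt s-\sqrt t|\le\sqrt{|s-t|}$.
\end{proof}

\section{A $4^{(1-o(1))k}$ Lower Bound for Tolerantly Testing Quantum $k$-Juntas}\label{sec:lb}

In this section, constants may depend on the threshold $\eps_1$.

\begin{theorem}\label{thm:lb}
For every $\eps_1\in(0,1)$ there are $m_0,\eps_0>0$ such that every algorithm for Problem~\ref{prob:main} makes at least
\begin{enumerate}
\item[(i)] $4^{k(1-O(1/\sqrt{\log m}))}$ queries, if $\eps\le1/(mk)^2$ for an integer $m$ with $m_0\le m\le\sqrt k$;
\item[(ii)] $\max\{2^{\Omega(\eps^{-1/2})},\,k^{\Omega(\eps^{-1/3})}\}$ queries, if $k^{-2}\le\eps\le\eps_0$.
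\end{enumerate}
Part (i) holds already for $n=O(k^{3/2})$, and part (ii) for $n=O(k)$.
\end{theorem}

The lower bounds in Theorem~\ref{thm:intro1} follow by taking $m=\lfloor\min\{\sqrt k,\,1/(k\sqrt\eps)\}\rfloor$.

\subsection{Reducing from Matching Words}

Call a triple of integers $(d,m,r)$ \emph{admissible} if $d$ is a power of two exceeding a sufficiently large absolute constant, $4\le m\le d$, and $56\le r\le\log d$. Put $\ell=\lceil16\log d/\log m\rceil$. The public gates of our problem come from the following lemma, proved in Section~\ref{sec:letters}.

\begin{lemma}\label{lem:letters}
There are \emph{letters} $\gamma_{j,b}\in G$, for $j\in[\ell]$ and $b\in[m]$, with the following properties.
\begin{enumerate}
\item For each $j$, the matrices $\gamma_{j,1},\dots,\gamma_{j,m}$ commute and square to $I$.
\item For $\alpha\in[m]^\ell$ let $P_\alpha=\gamma_{1,\alpha_1}\cdots\gamma_{\ell,\alpha_\ell}$. Then every real $N\times N$ matrix $M$ satisfies
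\[
\E_\alpha\ip M{\Ad(P_\alpha)}^2\le\frac2N\|M\|_F^2 .
\]
\end{enumerate}
\end{lemma}

Fix such letters. A \emph{key} is a tuple $a=(a_1,\dots,a_r)$ with each $a_i\in[m]^\ell$. For $x,y\in G^r$ define
\[
W_a(x)=P_{a_1}x_1P_{a_2}x_2\cdots P_{a_r}x_r,\qquad H_a=W_a(x)W_a(y)^\dagger .
\]

\begin{problem}[\MW]
Given $x,y\in G^r$, accept if $\|H_a-I\|_2\le1/4$ for some key $a$, and reject if $\|H_a-I\|_2\ge1$ for every key $a$, in each case with probability at least $2/3$.
\end{problem}

An algorithm for this problem applies a fixed sequence of \emph{steps} to a fixed initial vector and then measures. An \emph{$x$-step} is a unitary whose entries are affine functions of the entries of $x$ and their complex conjugates, and a \emph{$y$-step} is defined likewise. The next theorem is proved in Section~\ref{sec:mw}.

\begin{theorem}\label{thm:mw}
For admissible $(d,m,r)$, \MW\ requires more than $d^{2-28/r}/\log^{14}d$ steps.
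\end{theorem}

Let $B=r\ell$ be the number of symbols in a key. Let $L$ be the least power of two that is at least $4B+4r$, so that $L\le16B$. The reduction has two versions, with the following parameters:
\[
\text{first kind: }\ s=1,\ \lambda=\tfrac1m,\ \omega=1;\qquad\quad
\text{second kind: }\ s=m-1,\ \lambda=\tfrac12,\ \omega=\tfrac1B .
\]
In both, put $k_0=1+\log L+\log d+Bs$.

\begin{proposition}\label{prop:embed}
For either kind there are a number $\kappa\in[0,1]$ and unitaries $U(x,y)$ on $n_0$ qubits, where $k_0<n_0\le3k_0+Bm+2$, such that:
\begin{enumerate}
\item $U(x,y)$ is the product of an $x$-step and a $y$-step;
\item $\corr_{k_0}(U(x,y))\ge\kappa$ on yes-instances of \MW; and
\item $\corr_{k_0}(U(x,y))\le\kappa-\omega\lambda^2/(1000L^2)$ on no-instances.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
We first adjust the junta size and the threshold. Fix an integer $p$ with $2^{-p}\le\min\{\eps_1^2,1-\eps_1^2\}$, and suppose $k\ge k_0+p$. Add $k-k_0$ new qubits, let $\Pi$ project onto the first $p$ of them being zero, and set
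\[
U'=(\PX^{\otimes(k-k_0)}\otimes I)\Big(\Pi\otimes U(x,y)+(I-\Pi)\otimes\exp(i\vartheta\PZ^{\otimes n_0})\Big),\qquad\vartheta\in[0,\pi/2].
\]
Tracing out any new qubit gives zero. A set of size at most $k$ containing all the new qubits has at most $k_0<n_0$ old ones, and so it reduces the exponential to $(\cos\vartheta)I$. Hence
\[
\corr_k(U')=2^{-p}\corr_{k_0}(U(x,y))+(1-2^{-p})\cos\vartheta .
\]
By the choice of $p$, we can pick $\vartheta$ with $2^{-p}\kappa+(1-2^{-p})\cos\vartheta=1-\eps_1^2$.

By~\eqref{eq:dist}, yes-instances now have $\dist(U',\cJ_k)\le\eps_1$. Since distances are at most one, no-instances have $\dist(U',\cJ_k)\ge\eps_1+\eps$ provided that
\begin{equation}\label{eq:gap}
\eps\le\frac{2^{-p}\omega\lambda^2}{2000L^2}.
\end{equation}
Each of the four types of controlled query to $U'$ costs two steps, so a query of adaptively chosen type costs at most eight. After deferring measurements, Theorem~\ref{thm:mw} shows that a tester on $3k+Bm$ qubits needs
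\begin{equation}\label{eq:bound}
d^{2-28/r}\big/\big(8\log^{14}d\big)
\end{equation}
queries. (Adding idle qubits does not change $\corr_k$.) It remains to choose admissible parameters satisfying~\eqref{eq:gap} and $k_0+p\le k$.

For (i), use the first kind with $r=\lfloor\sqrt{\log m}\rfloor$ and $\log d=k-\lceil18k/\sqrt{\log m}\rceil$. Then $B\le17k/\sqrt{\log m}$ and $L=O(k/\sqrt{\log m})$. For large $m_0$ all the requirements hold, and~\eqref{eq:bound} is the claimed bound.

For (ii), take $r=56$ and $d=m^j$ with $m$ a power of two. Then $B=896j$ and $L=O(j)$. When $j$ is large, the parameters are admissible, $k_0+p\le1000jm$, and~\eqref{eq:bound} is at least $m^j$. Let $c_0>0$ be a small constant.
\begin{itemize}
\item With the first kind, take $m=4$ and $j=\lfloor c_0\eps^{-1/2}\rfloor\le c_0k$. The right side of~\eqref{eq:gap} is $\Omega(j^{-2})$.
\item With the second kind, let $m$ be the largest power of two not exceeding $k^{1/3}$, and take $j=\lfloor c_0\eps^{-1/3}\rfloor\le c_0k^{2/3}$. The right side of~\eqref{eq:gap} is $\Omega(j^{-3})$.
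\end{itemize}
In both cases all the requirements hold if $c_0$, and then $\eps_0$, are small enough.
\end{proof}

\subsection{Selecting a Gate by Tracing Out Qubits}

A \emph{block} consists of $m$ qubits. A symbol $b\in[m]$ is encoded by an $s$-element subset $J_b$ of the block, namely $J_b=\{b\}$ for the first kind and $J_b=[m]\setminus\{b\}$ for the second. Part~1 of the next lemma decodes a symbol into a gate. Part~2 will penalize sets that do not encode a key.

\begin{lemma}\label{lem:select}
For either kind, the following hold.
\begin{enumerate}
\item Let $\gamma_1,\dots,\gamma_m$ be commuting unitary involutions on a data register. There are contractions $R,R'$ on the block and the data such that, whenever $T$ contains the data and meets the block in $J_b$, the operators $R_T/\lambda$ and $R'_T/\lambda$ are unitary and have product $I\otimes\gamma_b$.
\item There is a diagonal contraction $\varphi$ on the block such that $h(|J|):=\|\varphi_J\|_1$ depends only on $|J|$, and $h(s)=\lambda$. Moreover, if $j_1+\dots+j_B=Bs$ and exactly $u$ of the $j_i$ differ from $s$, then
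\[
\sum_ih(j_i)\le B\lambda-u\omega\lambda/2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For the first kind, take
\[
R=\frac1m\sum_b\PZ_b\otimes\gamma_b,\qquad\varphi=\frac1m\sum_b\PZ_b,\qquad R'=\varphi\otimes I .
\]
Then $R_T=\lambda\PZ_b\otimes\gamma_b$ and $R'_T=\lambda\PZ_b\otimes I$, which gives Part~1. Next, $h(j)/\lambda$ is the mean absolute value of a sum of $j$ random signs. It equals $0,1,1,3/2$ for $j=0,1,2,3$, and it is at most $\sqrt j\le j/2$ for $j\ge4$. So $h(j)\le\lambda j/2$ unless $j=1$, and $\sum_ih(j_i)\le\lambda B/2+\lambda(B-u)/2$.

For the second kind, write $\gamma^z=\prod_b\gamma_b^{z_b}$ for $z\in\{0,1\}^m$, let $|z|$ be the Hamming weight, and take
\[
R=\sum_{|z|\text{ even}}\kb zz\otimes\gamma^z,\qquad R'=\sum_{|z|\text{ odd}}\kb zz\otimes\gamma^z,\qquad\varphi=\sum_z\cos(\pi|z|/2)\,\kb zz .
\]
An assignment to the bits other than $b$ has one even completion $z$ and one odd completion $z'$. On that assignment $R_T$ acts as $\gamma^z/2$ and $R'_T$ acts as $\gamma^{z'}/2$. Since $\gamma^z\gamma^{z'}=\gamma_b$, Part~1 follows.

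Averaging $\cos(\pi|z|/2)=\re(i^{|z|})$ over $t$ bits gives $2^{-t/2}\cos(\pi w/2+\pi t/4)$, where $w$ is the weight of the remaining bits. Hence $h(m)=h(m-1)=1/2$, while $h(m-2)=h(m-3)=1/4$ and $h(j)\le1/4$ for smaller $j$. If $u\ge1$, then some $j_i$ is at most $m-2$. The sum is then at most $B\lambda-\lambda/2$, which suffices because $u\omega\le1$.
\end{proof}

\subsection{The Hard Unitaries}

\begin{proof}[Proof of Proposition~\ref{prop:embed}]
We construct a contraction $A$ with the required value of $\corr_{k_0}$, and then replace it by a unitary.

\paragraph{The contraction.} The registers are a flag qubit, a clock of $\log L$ qubits, a data register of $\log d$ qubits, and one block for each of the $B$ symbols of a key.

Write out $H_a$ as a product of $2B$ letters and the $2r$ matrices $x_i,y_i^\dagger$. Each symbol of the key determines two of these letters. Replace each letter by the pair $R,R'$ of Lemma~\ref{lem:select}, acting on that symbol's block and the data. Replace $x_i$ by $\lambda x_i$ and $y_i^\dagger$ by $\lambda y_i^\dagger$. Append one factor $-\lambda I$, and then factors $\lambda I$ until there are $L$ in total. Call the resulting contractions $R_{L-1},\dots,R_0$, from left to right. They do not depend on the key, and each block is touched by four of them.

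Number the blocks from $0$ to $B-1$, and let $\varphi^{(t)}$ be $\varphi$ on block $t$. Let $\PX^{\mathrm{all}}$ apply $\PX$ to every clock and data qubit. Define
\[
C=\sum_{t\in\mathbb Z_L}\kb{t+1}t\otimes R_t,\qquad
\Psi=\frac{\lambda I-C}2,\qquad
\Phi=\PX^{\mathrm{all}}\sum_{t=0}^{B-1}\kb tt\otimes\varphi^{(t)} .
\]
All three are contractions. With $\eta=\omega\lambda/16$ and the flag as the first register, let
\[
A=\kb10\otimes\Phi+\kb01\otimes\eta\Psi .
\]

\paragraph{Some optimal set encodes a key.} Call $T$ \emph{legal} if it consists of the flag, the clock, the data, and exactly $s$ qubits from each block. Legal sets have size $k_0$, correspond bijectively to keys, and satisfy $\|\Phi_T\|_1=B\lambda/L$. We claim that a legal set attains $\corr_{k_0}(A)$. By monotonicity it suffices to consider sets $T$ of size exactly $k_0$.

If $T$ omits the flag, then $A_T=0$. Otherwise
\[
2\|A_T\|_1=\|\Phi_T\|_1+\eta\|\Psi_T\|_1 .
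\]
If $T$ omits a clock or data qubit, then $\Phi_T=0$, because $\Phi$ is off-diagonal on that qubit. The right side is then at most $\eta\le B\lambda/L$, so every legal set does at least as well.

In the remaining case, suppose that $T$ has the wrong size in exactly $u$ blocks. Let $T'$ be a legal set that agrees with $T$ on the other blocks. Lemma~\ref{lem:select} gives
\[
\|\Phi_T\|_1\le\|\Phi_{T'}\|_1-\frac{u\omega\lambda}{2L}.
\]
At most $4u$ of the $L$ terms of $C_T-C_{T'}$ are nonzero, and each has operator norm at most two. Therefore $\eta\|\Psi_T-\Psi_{T'}\|_1\le4u\eta/L=u\omega\lambda/(4L)$. So $\|A_T\|_1\le\|A_{T'}\|_1$, proving the claim.

\paragraph{The value of a key.} Let $T$ encode the key $a$. Each $(R_t)_T/\lambda$ is unitary, and their product around the clock is $-I\otimes H_a$. Conjugating by a clock-controlled unitary turns all but one of them into the identity. So the eigenvalues of the unitary $C_T/\lambda$ are all the $L$-th roots of the eigenvalues of $-I\otimes H_a$.

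Let $e^{i\vartheta}$, with $\vartheta\in[-\pi,\pi]$, be a uniformly random eigenvalue of $H_a$. Since $\Psi_T$ is normal,
\[
\|\Psi_T\|_1=\frac\lambda L\,\E_\vartheta\sum_{j=0}^{L-1}\sin\frac{\vartheta+\pi+2\pi j}{2L}=\chi\,\E_\vartheta\cos\frac\vartheta{2L},
\qquad\text{where }\ \chi:=\frac\lambda{L\sin(\pi/2L)}\in\Big[\frac{2\lambda}\pi,\lambda\Big].
\]
For $|\vartheta|\le\pi$ we have
\[
\frac{|e^{i\vartheta}-1|^2}{12L^2}\le\frac{\vartheta^2}{12L^2}\le1-\cos\frac\vartheta{2L}\le\frac{\vartheta^2}{8L^2}\le\frac{\pi^2|e^{i\vartheta}-1|^2}{32L^2},
\]
and $\E|e^{i\vartheta}-1|^2=\|H_a-I\|_2^2$. Thus on a yes-instance some legal set has $\|\Psi_T\|_1\ge\chi(1-\frac1{48L^2})$, and on a no-instance every legal set has $\|\Psi_T\|_1\le\chi(1-\frac1{12L^2})$. Put
\[
\kappa=\frac{B\lambda}{2L}+\frac{\eta\chi}2\Big(1-\frac1{48L^2}\Big).
\]
Then $\corr_{k_0}(A)\ge\kappa$ on yes-instances. On no-instances it falls short of $\kappa$ by at least
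\[
\frac{\eta\chi}{32L^2}\ge\frac{\omega\lambda^2}{256\pi L^2}\ge\frac{\omega\lambda^2}{1000L^2}.
\]

\paragraph{From a contraction to a unitary.} A contraction with polar decomposition $Q=V|Q|$ is the average of the two unitaries $Q^\pm=V\big(|Q|\pm i\sqrt{I-|Q|^2}\big)$. So $A$ is the average of the four unitaries $A^{(1)},\dots,A^{(4)}$ given by
\[
\kb10\otimes\Phi^\pm+\kb01\otimes(\eta\lambda I)^\pm
\quad\text{and}\quad
\kb10\otimes\Phi^\pm+\kb01\otimes\sum_t\kb{t+1}t\otimes(-\eta R_t)^\pm .
\]
Add two registers of $k_0+1$ qubits each. Let $\Pi_1,\dots,\Pi_4$ project onto the four possible values of their two parities, and define
\[
U(x,y)=\sum_{j=1}^4\Pi_j\otimes A^{(j)} .
\]
A set $T$ of size at most $k_0$ omits a qubit of each new register, so $(\Pi_j)_T=I/4$. Hence $U(x,y)_T=(I\otimes A)_T$, and $\corr_{k_0}(U(x,y))=\corr_{k_0}(A)$.

Finally, when $R_t=\lambda x_i$, the unitary $(-\eta R_t)^\pm$ is $x_i$ times a fixed phase, and similarly for $y_i^\dagger$. Therefore $U(x,y)=U_0\Lambda(x)\Lambda'(y)$ for a fixed unitary $U_0$. Here $\Lambda(x)$ applies one of $I,x_1,\dots,x_r$ to the data, according to the parities, the flag and the clock, and $\Lambda'(y)$ does the same with the $y_i^\dagger$. This is a product of an $x$-step and a $y$-step.
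\end{proof}

\section{A $d^{2-o(1)}$ Lower Bound for Matching Words}\label{sec:mw}

We now prove Theorem~\ref{thm:mw}. Let $\beta=2000r^3$, and let $\theta$ be the probability density on $G$ with
\[
\theta(u)\propto\exp(\beta d\re\Tr u).
\]
For a key $a$ and $w\in G$, define a distribution $\mu_{a,w}$ on $G^r$ as follows.
\begin{enumerate}
\item Draw $g\in G^r$ uniformly subject to $W_a(g)=w$. That is, draw all but one of the $g_i$ independently from Haar measure, and solve for the remaining one.
\item Draw $u_1,\dots,u_r$ independently from $\theta$, and output $x=ug:=(u_1g_1,\dots,u_rg_r)$.
\end{enumerate}
The index that is solved for in the first step does not matter. Indeed, for continuous $\phi$, each choice gives a continuous version of the conditional expectation
\[
(\mathcal E_a\phi)(w):=\E[\phi(g)\mid W_a(g)=w],\qquad g\text{ Haar on }G^r,
\]
and there is only one such version. Because of the second step, $\mu_{a,w}$ has a density.

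The next proposition is the extractor statement from the introduction. In it and below, $a$ is a uniform key and $w$ is Haar distributed.

\begin{proposition}\label{prop:ext}
Let $c\ge\ln(2rd^r)$, and let $\rho$ be a continuous map from $G^r$ to density matrices of dimension at most $e^c$. Then
\[
\E_{a,w}\Big\|\E_{x\sim\mu_{a,w}}\rho(x)-\int\rho(x)\,dx\Big\|_{\tr}\le2\pi d\Big(\frac{9\beta^2\sqrt c}d\Big)^{r/2}.
\]
\end{proposition}

We also need two properties of the noise. For $u\in G$, let $u^\circ$ be the orthogonal projection of $u$ onto $\fg$ under the inner product $\re\Tr(X^\dagger Y)$. Note that $|u^\circ|^2\le d$.

\begin{lemma}\label{lem:noise}
Let $u\sim\theta$. Then
\begin{enumerate}
\item $\Pr\big[\|u-I\|_2>1/(8r)\big]\le e^{-d^2}$; and
\item $\Pr\big[|\ip Y{u^\circ}|>t\big]\le2e^{-t^2/2}$ for every $t>0$ and every $Y\in\fg$ with $|Y|^2\le d$.
\end{enumerate}
\end{lemma}

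We first deduce the theorem from these two statements, and then prove them and Lemma~\ref{lem:letters}.

\subsection{From Extraction to Indistinguishability}

\begin{proof}[Proof of Theorem~\ref{thm:mw}]
In the \emph{null distribution}, $x$ and $y$ are independent and Haar distributed. Each $H_a$ is then Haar distributed, and $\|H_a-I\|_2<1$ means $\re\Tr H_a>d/2$. By Fact~\ref{fact:conc} this has probability $e^{-\Omega(d^2)}$. There are $m^{r\ell}\le d^{17r}$ keys, so $(x,y)$ is a no-instance with probability $1-o(1)$.

In the \emph{planted distribution}, we draw $a$ and $w$, and then draw $x$ and $y$ independently from $\mu_{a,w}$. We have $\|W_a(ug)-W_a(g)\|_2\le\sum_i\|u_i-I\|_2$. By Lemma~\ref{lem:noise}, with probability $1-o(1)$ both $W_a(x)$ and $W_a(y)$ are within $1/8$ of $w$, and then $(x,y)$ is a yes-instance.

Consider an algorithm with $q\le d^{2-28/r}/\log^{14}d$ steps. We show that its acceptance probabilities under the two distributions differ by $o(1)$.

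Let $\psi_t(x,y)\in\mathcal H$ be its state after $t$ steps. For densities $f,f'$ on $G^r$, define the unit vector
\[
\xi_t(f,f'):\ (x,y)\mapsto\sqrt{f(x)f'(y)}\;\psi_t(x,y)\qquad\text{in }L^2(G^r)\otimes L^2(G^r)\otimes\mathcal H .
\]
On this space an $x$-step acts only on the first and third factors, and a $y$-step only on the second and third. Let $\rho_t(x)$ be the projector onto the unit vector $\psi_t(x,\cdot)\in L^2(G^r)\otimes\mathcal H$. Tracing the first factor out of $\xi_t(f,1)$ leaves $\int f(x)\rho_t(x)\,dx$.

The vector $\psi_t(x,\cdot)$ is a polynomial of degree at most $q$ in the $2rd^2$ real coordinates of $x$. It therefore lies in a subspace, independent of $x$, of dimension at most
\[
(2rd^2+1)^q\le e^c,\qquad\text{where }\ c:=\frac{d^{2-28/r}}{81\beta^4}.
\]
This inequality and the condition $c\ge\ln(2rd^r)$ hold for large $d$, since $56\le r\le\log d$. For this $c$, the bound in Proposition~\ref{prop:ext} equals $2\pi d^{-6}$.

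Let $f$ be the density of $\mu_{a,w}$. Put $e_t=\|\int(f-1)\rho_t\|_{\tr}^{1/2}$, and define $e'_t$ in the same way with $x$ and $y$ exchanged. By Jensen's inequality,
\begin{equation}\label{eq:et}
\E_{a,w}e_t\le\sqrt{2\pi}\,d^{-3},\qquad\E_{a,w}e'_t\le\sqrt{2\pi}\,d^{-3}.
\end{equation}
Fix $a$ and $w$. Fact~\ref{fact:uhl} gives unitaries $V_t$ on the first factor and $V'_t$ on the second with
\[
\|\xi_t(f,1)-V_t\,\xi_t(1,1)\|\le e_t,\qquad\|\xi_t(1,f)-V'_t\,\xi_t(1,1)\|\le e'_t .
\]
At $t=0$ we have $e_0=e'_0=0$, and we take $V_0$ and $V'_0$ to map the constant function $1$ to $\sqrt f$.

We now carry out the cut-and-paste induction of~\cite{JRS,NT}. Let $\delta_t=\|\xi_t(f,f)-V_tV'_t\,\xi_t(1,1)\|$, so that $\delta_0=0$. Suppose that step $t+1$ is an $x$-step $O$, which then commutes with $V'_t$. Writing $\approx_e$ for equality up to error $e$ in norm,
\begin{align*}
\xi_{t+1}(f,f)
&\approx_{\delta_t}V'_t\,O\,V_t\,\xi_t(1,1)
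\approx_{e_t}V'_t\,\xi_{t+1}(f,1)\\
&\approx_{e_{t+1}}V'_t\,V_{t+1}\,O\,\xi_t(1,1)=V_{t+1}\,O\,V'_t\,\xi_t(1,1)\\
&\approx_{e'_t}V_{t+1}\,\xi_{t+1}(1,f)
\approx_{e'_{t+1}}V_{t+1}V'_{t+1}\,\xi_{t+1}(1,1).
\end{align*}
The case of a $y$-step is symmetric. Hence $\delta_q\le2\sum_{t=1}^q(e_t+e'_t)$.

The final measurement acts on $\mathcal H$, so it commutes with $V_qV'_q$. The acceptance probabilities under $\mu_{a,w}\times\mu_{a,w}$ and under the null distribution therefore differ by at most $2\delta_q\le4\sum_t(e_t+e'_t)$. Averaging over $a$ and $w$ with~\eqref{eq:et} bounds the difference by $8\sqrt{2\pi}\,qd^{-3}=O(1/d)$.
\end{proof}

\subsection{An Extractor on $\mathrm{SU}(d)$}

For a smooth matrix-valued function $F$ on $G$ and $Y\in\fg$, let $\partial_YF(w)=\frac{d}{dt}F(e^{tY}w)\big|_{t=0}$. These operators satisfy $[\partial_Y,\partial_Z]=-\partial_{[Y,Z]}$. We extend the notation linearly to tensors by setting $\partial_{Y_1\otimes\cdots\otimes Y_j}=\partial_{Y_j}\cdots\partial_{Y_1}$.

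The proof of Proposition~\ref{prop:ext} uses two lemmas. The first trades one derivative for $r$ derivatives.

\begin{lemma}\label{lem:comm}
For every $X\in\fg$ there is $\Theta\in\fg^{\otimes r}$ with $\partial_\Theta=\partial_X$ and $|\Theta|^2\le(2/d)^{r-1}|X|^2$.
\end{lemma}

\begin{proof}
Define a linear map $\Delta:\fg\to\fg\otimes\fg$ by
\[
\Delta X=\frac1{2d}\sum_j\big([E_j,X]\otimes E_j-E_j\otimes[E_j,X]\big).
\]
By (G2),
\[
\partial_{\Delta X}=\frac1{2d}\sum_j[\partial_{E_j},\partial_{[E_j,X]}]=-\frac1{2d}\sum_j\partial_{[E_j,[E_j,X]]}=\partial_X ,
\]
and $|\Delta X|\le\frac1{2d}\cdot2\sqrt{2d}\,|X|=\sqrt{2/d}\,|X|$. Starting from $X$, apply $\Delta$ to the first tensor factor $r-1$ times.
\end{proof}

The second lemma says that a random key spreads a tensor evenly over all directions. For a key $a$ and $g\in G^r$, let
\[
v_i=P_{a_1}g_1\cdots P_{a_{i-1}}g_{i-1}P_{a_i}
\]
be the part of the word $W_a(g)$ to the left of $g_i$. Put $O_i=\Ad(v_i^\dagger)$ and $O_{a,g}=O_1\otimes\cdots\otimes O_r$.

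\begin{lemma}\label{lem:iso}
For fixed $g\in G^r$ and $S,\Theta\in\fg^{\otimes r}$, we have $\E_a\ip S{O_{a,g}\Theta}^2\le(2/N)^r|S|^2|\Theta|^2$.
\end{lemma}

\begin{proof}
We use induction on the number of factors, the case of none being trivial. Write $S=\sum_jS_j\otimes E_j$ and $\Theta=\sum_j\Theta_j\otimes E_j$. Then $\ip S{O_{a,g}\Theta}=\ip M{O_r}$, where
\[
M_{jj'}=\ip{S_j}{(O_1\otimes\cdots\otimes O_{r-1})\Theta_{j'}}.
\]
Fix $a_1,\dots,a_{r-1}$. This fixes $M$, and $O_r$ is $\Ad(P_{a_r})^{\mathsf T}$ times a fixed orthogonal matrix. Lemma~\ref{lem:letters} gives $\E_{a_r}\ip M{O_r}^2\le\frac2N\sum_{j,j'}M_{jj'}^2$. Now apply the induction hypothesis to each $M_{jj'}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ext}]
Define the smooth function
\[
\tau(g):=\E_u\rho(ug)=\int\rho(x)\prod_{i=1}^r\theta(x_ig_i^\dagger)\,dx ,
\]
and let $F_a=\mathcal E_a\tau$. Then $F_a(w)=\E_{x\sim\mu_{a,w}}\rho(x)$ and $\int F_a=\int\rho$.

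\paragraph{Step 1: Reduction to a derivative.} By convexity, the quantity to be bounded is at most $\E_v\E_{a,w}\|F_a(vw)-F_a(w)\|_{\tr}$, where $v$ is Haar distributed. Write $v=e^X$ as in (G1) and integrate along $e^{tX}w$ for $0\le t\le1$. By invariance of Haar measure, it suffices to prove that
\begin{equation}\label{eq:goal}
\E_{a,w}\|\partial_XF_a(w)\|_{\tr}\le\sqrt d\,|X|\Big(\frac{9\beta^2\sqrt c}d\Big)^{r/2}\qquad\text{for every }X\in\fg .
\end{equation}
Fix $X$, and let $\Theta$ be the tensor from Lemma~\ref{lem:comm}.

\paragraph{Step 2: One derivative for each factor.} Compute $\mathcal E_a$ by solving for $g_i$. Replacing $w$ by $e^{tY}w$ then replaces $g_i$ by $e^{tO_iY}g_i$ and leaves the other coordinates alone. So for every smooth $\phi$ and every $i$,
\[
\partial_Y\mathcal E_a\phi=\mathcal E_aD_{i,Y}\phi,\qquad\text{where }\ D_{i,Y}\phi(g):=\frac d{dt}\phi(g_1,\dots,e^{tO_iY}g_i,\dots,g_r)\Big|_{t=0}.
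\]
Using this for $i=1,\dots,r$ in turn gives
\[
\partial_{Y_r}\cdots\partial_{Y_1}F_a=\mathcal E_a\big(D_{r,Y_r}\cdots D_{1,Y_1}\tau\big).
\]

Since $Y^\dagger=-Y$, we have $\frac d{dt}\theta(ue^{-tY})|_{t=0}=\beta d\ip Y{u^\circ}\theta(u)$. Thus $D_{i,Y_i}$ multiplies $\theta(x_ig_i^\dagger)$ by the factor $\beta d\ip{O_iY_i}{(x_ig_i^\dagger)^\circ}$. This factor depends only on $g_1,\dots,g_i$, so the later derivatives do not act on it. By linearity we conclude that $\partial_XF_a=\partial_\Theta F_a=\mathcal E_aA_a$, where
\[
A_a(g):=(\beta d)^r\,\E_u\big[\ip{u_1^\circ\otimes\cdots\otimes u_r^\circ}{O_{a,g}\Theta}\,\rho(ug)\big].
\]
In particular,
\begin{equation}\label{eq:uncond}
\E_{a,w}\|\partial_XF_a(w)\|_{\tr}\le\int\E_a\|A_a(g)\|_{\tr}\,dg .
\end{equation}
On the right side, the key is independent of $g$.

\paragraph{Step 3: Averaging over the key.} We pass to a weighted Frobenius norm, as in the analysis of extractors against quantum storage~\cite{Renner,KT}. Fix $g$ and write $\tau=\tau(g)$. Since $\theta>0$ and $\rho$ is continuous, every $\rho(x)$ is supported inside the support of $\tau$, and we take inverses there. H\"older's inequality and $\Tr\tau=1$ give
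\[
\|A_a(g)\|_{\tr}\le\|\tau^{-1/4}A_a(g)\tau^{-1/4}\|_F .
\]
Let $\widehat\rho_b(u)\in\mathbb R$ be the coordinates of $\tau^{-1/4}\rho(ug)\tau^{-1/4}$ in an orthonormal basis of Hermitian matrices. Put
\[
S_b=\E_u\big[\widehat\rho_b(u)\,u_1^\circ\otimes\cdots\otimes u_r^\circ\big].
\]
These tensors do not depend on $a$, so Lemma~\ref{lem:iso} yields
\begin{equation}\label{eq:second}
\E_a\|A_a(g)\|_{\tr}^2\le(\beta d)^{2r}\sum_b\E_a\ip{S_b}{O_{a,g}\Theta}^2\le(\beta d)^{2r}\Big(\frac2N\Big)^r|\Theta|^2\sum_b|S_b|^2 .
\end{equation}

\paragraph{Step 4: Using the dimension bound.} Let $u'$ be an independent copy of $u$. Then
\[
\sum_b|S_b|^2=\E_{u,u'}\Big[K(u,u')\prod_{i=1}^r\ip{u_i^\circ}{(u'_i)^\circ}\Big],\qquad
K(u,u'):=\Tr\big(\rho(ug)\,\tau^{-1/2}\rho(u'g)\,\tau^{-1/2}\big).
\]
The kernel $K$ is nonnegative and has mean one. Since $\rho(ug)\preceq I$, it is at most $K_0(u'):=\Tr(\tau^{-1}\rho(u'g))$, and $\E K_0=\operatorname{rank}\tau\le e^c$.

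Call $(u,u')$ \emph{bad} if one of the $r$ inner products exceeds $2\sqrt c$ in absolute value. For each fixed $u'$, Lemma~\ref{lem:noise} bounds the probability of this by $2re^{-2c}$. Every inner product is at most $d$ in absolute value, so bad pairs contribute at most $d^r\cdot e^c\cdot2re^{-2c}\le1$. The other pairs contribute at most $(2\sqrt c)^r$. Hence $\sum_b|S_b|^2\le2(2\sqrt c)^r$.

Substituting this and the bound on $|\Theta|$ into~\eqref{eq:second}, and using $d^2/N\le9/8$, we get
\[
\E_a\|A_a(g)\|_{\tr}^2\le d\,|X|^2\Big(\beta^2d^2\cdot\frac2N\cdot\frac2d\cdot2\sqrt c\Big)^r\le d\,|X|^2\Big(\frac{9\beta^2\sqrt c}d\Big)^r .
\]
Together with~\eqref{eq:uncond} and the Cauchy--Schwarz inequality, this proves~\eqref{eq:goal}.
\end{proof}

\subsection{The Noise and the Letters}\label{sec:letters}

Two lemmas remain. The proof of Lemma~\ref{lem:noise}(2) adapts to $G$ the known fact that a log-smooth density has a sub-Gaussian score~\cite{Negrea}. The proof of Lemma~\ref{lem:letters} is a second-moment argument in the style of Erd\H os and R\'enyi~\cite{ER}.

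\begin{proof}[Proof of Lemma~\ref{lem:noise}]
Let $\zeta=1/(8r)$. We have $\theta(u)\propto\exp(-\beta d^2\|u-I\|_2^2/2)$. By the volume bound, $G$ is covered by at most $(5/\zeta)^{2d^2}$ balls of $\|\cdot\|_2$-radius $\zeta/2$ centered in $G$. All such balls have the same Haar measure, which is therefore at least $(\zeta/5)^{2d^2}$. Comparing with the ball around $I$ gives
\[
\Pr[\|u-I\|_2>\zeta]\le(40r)^{2d^2}\exp(-3\beta d^2\zeta^2/8)\le\exp\big(d^2(2\ln(40r)-11r)\big)\le e^{-d^2}.
\]

For the second part, every $Z\in\fg$ satisfies $\|e^{-Z}-I+Z\|_{\tr}\le|Z|^2/2$. Therefore
\[
\theta(ue^{-Z})\ge\theta(u)\exp\big(\beta d\ip Z{u^\circ}-\beta d|Z|^2/2\big).
\]
The left side integrates to one. Taking $Z=\pm tY/(\beta d)$ gives
\[
\E e^{\pm t\ip Y{u^\circ}}\le e^{t^2|Y|^2/(2\beta d)}\le e^{t^2/2},
\]
and Markov's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:letters}]
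Let $\Gamma\subset G$ be the group of diagonal $\pm1$ matrices of determinant one. Take $\gamma_{j,b}=V_jz_{j,b}V_j^\dagger$, where the $V_j\in G$ are Haar distributed, the $z_{j,b}\in\Gamma$ are uniform, and all are independent. The first property holds by construction.

Let $\varrho=\Ad\otimes\Ad$, and let $\Pi$ be the projector onto its invariant unit vector $N^{-1/2}\sum_jE_j\otimes E_j$. Consider $Q=\E_{V,z}\varrho(VzV^\dagger)$. By Schur's lemma, $Q$ acts on each irreducible summand in (G3) as a scalar. This scalar is the dimension of the $\Gamma$-fixed subspace of the summand divided by the dimension of the summand.

In $\Ad$ the fixed vectors are the diagonal matrices, so the scalar is $1/(d+1)$. A tensor product of two matrix units is fixed by $\Gamma$ only if its four indices are equal in pairs, so the fixed subspace of $\varrho$ has dimension at most $3d^2$. On the four large summands the scalar is therefore at most $12/((d-3)(d+1))\le1/d$. Thus $0\preceq Q-\Pi\preceq I/d$.

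Put $M_j=\frac1m\sum_b\varrho(\gamma_{j,b})-\Pi$. For $b\ne b'$ the product $z_{j,b}z_{j,b'}$ is uniform in $\Gamma$, so
\[
\E M_j^{\mathsf T}M_j=\frac1m(I-\Pi)+\Big(1-\frac1m\Big)(Q-\Pi)\preceq\frac2mI\preceq m^{-1/2}I .
\]
We have $\E_\alpha\varrho(P_\alpha)-\Pi=M_1\cdots M_\ell$, and by independence
\[
\E\|M_1\cdots M_\ell\|_F^2\le N^2m^{-\ell/2}\le N^2d^{-8}\le N^{-2}.
\]
Fix letters for which this Frobenius norm is at most $1/N$. Then for every real matrix $M$,
\[
\E_\alpha\ip M{\Ad(P_\alpha)}^2=\Big\langle M\otimes M,\E_\alpha\varrho(P_\alpha)\Big\rangle\le\ip{M\otimes M}\Pi+\frac{\|M\|_F^2}N=\frac2N\|M\|_F^2 .\qedhere
\]
\end{proof}

\end{document}
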